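\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\title{Solvability of multidimensional optimization problems in partially ordered tropical semifields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\zero}{\mathbb{0}}
\newcommand{\one}{\mathbb{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\maketitle

\begin{abstract}
We examine the problems of minimizing $(\bm{A}\bm{x})^{-}\bm{x}$ and $\bm{x}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{x}$, which Krivulin solved over linearly ordered tropical semifields, and ask when they remain solvable if the order is only partial. We first prove that a two-sided linear system in $n$ unknowns over any idempotent semifield has a regular solution if it has one modulo any $n$ prime ideals at once, and that the number $n$ is sharp. From this we derive a necessary and sufficient condition for the minima to be attained for a given matrix, and for a given irreducible matrix to have an eigenvector. Furthermore, we show that the minima are always attained, and the tropical Perron--Frobenius theorem holds, exactly when the semifield is semi-projectable. We also determine the semifields in which the solution sets are finitely generated. Finally, for max-plus matrices that depend affinely on parameters, we obtain a combinatorial criterion for the existence of a continuous solution, and prove that deciding it is coNP-complete.
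\end{abstract}

\section{Introduction}

Tropical (idempotent) mathematics grew out of work on scheduling and path problems in the 1960s \cite{CG,Vorobev}, and now provides a standard language for such problems \cite{ButkovicBook}. One of its attractions is that some optimization problems can be solved by a single formula. For instance, the minimum of $\bm{x}^{-}\bm{A}\bm{x}$ is the spectral radius $\lambda$ of the matrix $\bm{A}$, and the minimizers are the vectors $(\lambda^{-1}\bm{A})^{\ast}\bm{u}$ \cite{Krivulin15}.

Krivulin \cite{Krivulin} studied the related problems
\begin{equation*}
\text{minimize}\quad(\bm{A}\bm{x})^{-}\bm{x},
\qquad\qquad
\text{minimize}\quad\bm{x}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{x},
\end{equation*}
called the component and composite problems, and represented all their solutions as $\bm{x}=\bm{S}\bm{v}$. The matrix $\bm{S}$ is not given by a single formula. To construct it, one selects a largest term in each row of $\bm{A}\bm{x}$, and accepts or rejects the selection by a comparison of scalars. Both steps rely on the order of the semifield being linear.

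In this paper, we ask when the problems have a solution, and when they have a complete solution $\bm{x}=\bm{S}\bm{v}$, if this assumption is dropped. The question has a concrete meaning. The continuous real functions of a parameter form a partially ordered semifield under $\max$ and $+$, and a solution over this semifield is an optimal vector that does not jump as the parameter varies.

For an irreducible matrix, the component problem is solvable exactly when the matrix has an eigenvector. The question therefore includes that of the scope of the tropical Perron--Frobenius theorem. Beyond linear orders, the closest result we know is due to Dudnikov and Samborskii \cite{DS} (see also \cite[Theorem~2]{LS}). For semifields, it guarantees an eigenvector when roots exist and every sequence $x^{m}\oplus y$ with $x\leq\one$ and $y\ne\zero$ is eventually constant. This stabilization condition is only sufficient. On the negative side, the max-plus eigenvector is a discontinuous function of the matrix, as described by Sturmfels and Tran \cite{ST}; for the computation of parametric eigenvectors, see \cite{Nishida}. Rump \cite{Rump} characterized the algebraically closed idempotent semifields, which is a question about polynomial equations in one unknown. We are not aware of an earlier necessary and sufficient condition for the existence of eigenvectors of arbitrary order, either on the semifield or on the matrix.

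We give conditions of both kinds. The main results are the following.
\begin{enumerate}
\item The solvability of any two-sided system in $n$ unknowns can be tested on $n$ prime ideals at a time (Theorem~\ref{T-LG}).
\item For a given matrix over any semifield, the only obstruction to solvability is a finite tree of prime ideals and critical classes (Theorem~\ref{T-crit} and Corollary~\ref{C-crit}).
\item In a semifield with roots, minimizers and eigenvectors always exist if and only if the semifield is semi-projectable (Theorem~\ref{T-semi}). Complete solutions $\bm{x}=\bm{S}\bm{v}$ always exist if and only if the order is linear. For the composite problem with irreducible matrices, the exact condition is projectability (Theorem~\ref{T-closed}).
\item For affine families of max-plus matrices, the existence of a continuous solution is decided by an elimination procedure on critical graphs, and is coNP-complete (Theorems~\ref{T-par} and~\ref{T-coNP}).
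\end{enumerate}

The paper proceeds as follows. Section~\ref{S-PDR} collects definitions and standard facts. Section~\ref{S-TOP} states the problems with their known solution, and reduces them to one inequality. Section~\ref{S-GM} treats a given matrix, and Section~\ref{S-SF} classifies semifields. Section~\ref{S-PP} deals with parametric problems, and Section~\ref{S-C} concludes.

\section{Preliminary definitions and results}
\label{S-PDR}

We use the notation of \cite{Krivulin}. For lattice-ordered groups, we refer to \cite{BKW,Darnel}.

\subsection{Idempotent semifield}

An \emph{idempotent semifield} is a commutative semiring $(\X,\zero,\one,\oplus,\otimes)$ in which $x\oplus x=x$, and every nonzero element is invertible. We omit the sign $\otimes$, and write $x\leq y$ if $x\oplus y=y$. This order is \emph{not} assumed linear. The nonzero elements form a lattice-ordered group $G$ with join $\oplus$ and meet $a\wedge b=(a^{-1}\oplus b^{-1})^{-1}$.

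As in \cite{Krivulin}, we assume that every element has a $p$th root for each integer $p\geq1$. Such a root is unique. Theorems~\ref{T-LG} and~\ref{T-crit} do not use this assumption.

For a compact Hausdorff space $T$, we denote by $C(T)$ the semifield of continuous real functions on $T$, with $\zero=-\infty$ adjoined, under pointwise $\max$ and $+$.

\subsection{Prime ideals}

An \emph{ideal} is an order-convex subgroup $P$ of $G$ that is closed under $\oplus$. It defines the quotient semifield $\X/P=(G/P)\cup\{\zero\}$. We write $=_{P}$, $\leq_{P}$ and $<_{P}$ for relations between images in $\X/P$. The ideal is \emph{prime} if $\X/P$ is linearly ordered. We count $G$ itself as a prime. For primes $Q\subseteq P$, the relation $a\leq_{Q}b$ implies $a\leq_{P}b$, and hence $a<_{P}b$ implies $a<_{Q}b$.

For $a\geq\one$, the set $a^{\perp}=\{g\in G:(g\oplus g^{-1})\wedge a=\one\}$ is an ideal. So is the intersection $a^{\perp\perp}$ of all $w^{\perp}$ with $\one\leq w\in a^{\perp}$.

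\begin{lemma}
\label{L-primes}
The following statements hold.
\begin{enumerate}
\item Every prime contains a minimal prime. If $a\leq_{P}b$ for all minimal primes $P$, then $a\leq b$.
\item The ideals that contain a given prime are prime and form a chain.
\item Let $P$ be prime and $a\geq\one$. If $a\notin P$, then $a^{\perp}\subseteq P$. If $a\in P$ and $P$ is minimal, then $a^{\perp\perp}\subseteq P$.
\item (Chinese remainder theorem.) Let $I_{1},\ldots,I_{m}$ be ideals, and $g_{1},\ldots,g_{m}\in G$ satisfy $g_{k}=_{I_{k}I_{l}}g_{l}$ for all $k,l$. Then some $g\in G$ satisfies $g=_{I_{k}}g_{k}$ for all $k$.
\item The set $\mathcal{P}$ of all primes has a compact topology in which every set $\{P:a\leq_{P}b\}$ is open.
\end{enumerate}
\end{lemma}

Statements 1--3 are standard \cite{BKW,Darnel}. Statement~4 is the usual consequence of the fact that ideals form a distributive lattice under intersection and product. For statement~5, note that each condition in the definition of a prime involves finitely many elements, so that $\mathcal{P}$ is closed in the product space $\{0,1\}^{G}$. For nonzero $a$ and $b$, the relation $a\leq_{P}b$ means that $ab^{-1}\oplus\one\in P$. Otherwise, it does not depend on $P$.

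\subsection{Matrix and vector algebra}

The \emph{support} of a vector is the set of indices of its nonzero entries. A vector $\bm{x}$ is \emph{regular} if it has full support, and then $\bm{x}^{-}$ is the row vector $(x_{j}^{-1})$. The matrix $\bm{A}^{-}$ is obtained from $\bm{A}$ by transposition and inversion of the nonzero entries. A matrix without zero rows is \emph{row-regular}.

The graph of a matrix $\bm{A}=(a_{ij})\in\X^{n\times n}$ has the node set $N=\{1,\ldots,n\}$ and an arc $i\to j$ of weight $a_{ij}$ whenever $a_{ij}\ne\zero$. Cycles are elementary, and the weight of a cycle is the product of the weights of its arcs. By a \emph{component} of a graph, we mean the node set of a strongly connected component. A component is \emph{final} if no arc leaves it. A nonzero matrix is \emph{irreducible} if its graph is strongly connected. We put
\begin{equation*}
\lambda=\bigoplus_{m=1}^{n}(\tr\bm{A}^{m})^{1/m},
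\qquad
\Tr(\bm{A})=\bigoplus_{m=1}^{n}\tr\bm{A}^{m},
\qquad
\bm{A}^{\ast}=\bigoplus_{m=0}^{n-1}\bm{A}^{m},
\end{equation*}
and call $\lambda$ the \emph{spectral radius}. All these expressions commute with passing to $\X/P$. The condition $\Tr(\bm{A})\leq\one$ says that all cycles have weight at most $\one$, and it implies $\bm{A}\bm{A}^{\ast}\leq\bm{A}^{\ast}$.

\subsection{Vector inequalities}

Our analysis centres on the inequality
\begin{equation}
\bm{x}\leq\bm{B}\bm{x},
\label{I-main}
\end{equation}
where $\bm{B}=(b_{ij})\in\X^{n\times n}$. For a set $\mathcal{Q}$ of primes, we call $\bm{x}\in\X^{n}$ a \emph{$\mathcal{Q}$-solution} if $\bm{x}\leq_{Q}\bm{B}\bm{x}$ for all $Q\in\mathcal{Q}$. This means that, for each $Q\in\mathcal{Q}$ and each $i$, there is a $j$ with $x_{i}\leq_{Q}b_{ij}x_{j}$. The $\mathcal{P}$-solutions are the solutions of \eqref{I-main}.

The next two constructions are familiar from the theory of max-plus supereigenvectors \cite{Butkovic16,Sergeev}.

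\begin{lemma}
\label{L-ext}
For any set $\mathcal{Q}$ of primes, the following statements hold.
\begin{enumerate}
\item If the weight $w$ of a cycle satisfies $w\geq_{Q}\one$ for all $Q\in\mathcal{Q}$, then the node set of the cycle is the support of a $\mathcal{Q}$-solution.
\item If a $\mathcal{Q}$-solution has $x_{i}=\zero$ and $b_{ij}x_{j}\ne\zero$, then it remains a $\mathcal{Q}$-solution after setting $x_{i}=b_{ij}x_{j}$. In particular, if every node has a path to its support, it extends to a regular $\mathcal{Q}$-solution.
\end{enumerate}
\end{lemma}
\begin{proof}
For a cycle $i_{1}\to\cdots\to i_{m}\to i_{1}$, put $x_{i_{m}}=\one$ and $x_{i_{k}}=b_{i_{k}i_{k+1}}x_{i_{k+1}}$ for $k<m$. The inequality in row $i_{m}$ holds because $b_{i_{m}i_{1}}x_{i_{1}}=w$. In the second statement, row $i$ holds by construction, and the right-hand sides of the other rows do not decrease.
\end{proof}

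\section{Tropical optimization problems}
\label{S-TOP}

Given a row-regular matrix $\bm{A}\in\X^{n\times n}$, we seek regular vectors $\bm{x}$ that
\begin{align}
&\text{minimize}\quad(\bm{A}\bm{x})^{-}\bm{x},
\label{P-1}
\\
&\text{minimize}\quad\bm{x}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{x}.
\label{P-2}
\end{align}
A \emph{solution} is a regular vector whose value is less than or equal to that of every regular vector. Note that $(\bm{A}\bm{x})^{-}\bm{x}\leq\theta$ is equivalent to $\bm{x}\leq\theta\bm{A}\bm{x}$, and $\bm{x}^{-}\bm{A}\bm{x}\leq\theta$ to $\bm{A}\bm{x}\leq\theta\bm{x}$.

Let $\bm{A}_{11},\ldots,\bm{A}_{rr}$ be the principal submatrices of $\bm{A}$ on its final components. They are irreducible. We denote their spectral radii by $\lambda_{1},\ldots,\lambda_{r}$, that of $\bm{A}$ by $\lambda$, and define
\begin{equation*}
\nu=\lambda_{1}^{-1}\oplus\cdots\oplus\lambda_{r}^{-1},
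\qquad
\mu=\lambda\oplus\nu.
\end{equation*}
Let $\bm{A}_{k}$ run over the matrices obtained from $\bm{A}$ by keeping one nonzero entry in each row and replacing the others by $\zero$, and put
\begin{equation}
\bm{B}_{k}=\bm{A}_{k}^{-}\bm{A}\oplus\mu^{-1}(\bm{A}_{k}^{-}\oplus\bm{A}).
\label{E-Bk}
\end{equation}

We say that a problem has a \emph{closed-form solution} if there is a matrix $\bm{S}$ such that its solutions are exactly the vectors $\bm{S}\bm{v}$ with $\bm{v}$ regular. The results of \cite{Krivulin} that we need are as follows.

\begin{theorem}[Krivulin]
\label{T-K}
Let $\X$ be linearly ordered. Then the minima in \eqref{P-1} and \eqref{P-2} are $\nu$ and $\mu$, and both problems have closed-form solutions. The solutions of \eqref{P-2} are the vectors $\bm{B}_{k}^{\ast}\bm{u}$, where $\Tr(\bm{B}_{k})\leq\one$ and $\bm{u}$ is regular.
\end{theorem}

In a general semifield, the two values keep their meaning as infima.

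\begin{lemma}
\label{L-red}
For any $\X$, the following statements hold.
\begin{enumerate}
\item The greatest lower bounds of the objective functions in \eqref{P-1} and \eqref{P-2} are $\nu$ and $\mu$.
\item Problem \eqref{P-1} has a solution if and only if \eqref{I-main} has a regular solution for each $\bm{B}=\nu\bm{A}_{ii}$, $i=1,\ldots,r$. The same holds for \eqref{P-2} with $\bm{B}=\mu\bm{A}_{ii}$.
\item If $\bm{A}$ is irreducible, then \eqref{P-1} has a solution if and only if $\bm{A}$ has an eigenvector. Every eigenvector is regular, has eigenvalue $\lambda$, and solves \eqref{P-1}.
\end{enumerate}
\end{lemma}
\begin{proof}
Every regular vector over $\X/P$ is the image of one over $\X$. By Lemma~\ref{L-primes}(1) and Theorem~\ref{T-K}, a scalar $\theta$ is therefore a lower bound in \eqref{P-1} if and only if $\theta\leq_{P}\nu$ for all primes $P$, that is, $\theta\leq\nu$. The argument for \eqref{P-2} is the same.

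A regular solution of $\bm{x}\leq\theta\bm{A}\bm{x}$ restricts to a solution on each final component. Conversely, solutions on all final components extend to a regular solution by Lemma~\ref{L-ext}. This proves statement~2 for \eqref{P-1}. For \eqref{P-2}, suppose that $\bm{y}\leq\mu\bm{A}\bm{y}$ with $\bm{y}$ regular, and put $\bm{x}=(\mu^{-1}\bm{A})^{\ast}\bm{y}$. Since $\mu\geq\lambda$, we have $\bm{A}\bm{x}\leq\mu\bm{x}$. Since $(\mu^{-1}\bm{A})^{\ast}$ commutes with $\bm{A}$, we also have $\bm{x}\leq\mu\bm{A}\bm{x}$. Thus $\bm{x}$ solves \eqref{P-2}.

Let $\bm{A}$ be irreducible, so that $\nu=\lambda^{-1}$. If $\bm{y}$ solves \eqref{P-1}, the same argument shows that $\bm{x}=(\lambda^{-1}\bm{A})^{\ast}\bm{y}$ satisfies $\bm{A}\bm{x}=\lambda\bm{x}$. Conversely, let $\bm{A}\bm{x}=\kappa\bm{x}$ with $\bm{x}\ne\bm{0}$. Irreducibility forces $\kappa\ne\zero$ and $\bm{x}$ to be regular. Multiplying the inequalities $a_{ij}x_{j}\leq\kappa x_{i}$ along closed walks gives $\lambda\leq\kappa$, whereas $\kappa^{-1}=(\bm{A}\bm{x})^{-}\bm{x}\geq\lambda^{-1}$. Hence $\kappa=\lambda$, and $\bm{x}$ solves \eqref{P-1}.
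\end{proof}

\begin{example}
The infimum need not be attained. In $C([-1,1])$, take
\begin{equation*}
\bm{A}(t)=\begin{pmatrix}t&-1\\-1&-t\end{pmatrix},
\qquad
\lambda(t)=|t|.
\end{equation*}
In ordinary notation, a solution of \eqref{P-1} must satisfy $x_{2}-x_{1}\leq-1$ for $t>0$, and $x_{2}-x_{1}\geq1$ for $t<0$. No continuous vector does so. This is an instance of the discontinuity described in \cite{ST}.
\qed
\end{example}

\section{Solvability of the problems with a given matrix}
\label{S-GM}

\subsection{Local-global principle}

We start with a Helly theorem. For max-plus algebra, it is due to Briec and Horvath \cite{BH} and Gaubert and Sergeev \cite{GS}; see also \cite{GM}. The coefficients used below are those of the tropical Cramer rule \cite{RST}. The point of our version is that its proof never compares two scalars.

By a \emph{cone}, we mean a set of regular vectors that is closed under addition and under multiplication by nonzero scalars.

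\begin{lemma}
\label{L-Helly}
Let $V_{1},\ldots,V_{m}$ be cones in $\X^{n}$. If any $n$ or fewer of them have a common vector, then all of them do.
\end{lemma}
\begin{proof}
We use induction on $m$, and may assume $m>n$. For $k=1,\ldots,n+1$, choose a vector $\bm{y}_{k}=(y_{ik})$ that lies in every $V_{l}$ with $l\ne k$. Define the nonzero scalars
\begin{equation*}
u_{k}=\bigoplus_{\pi}y_{1,\pi(1)}\cdots y_{n,\pi(n)},
\end{equation*}
where $\pi$ runs over the bijections from $N$ to $\{1,\ldots,n+1\}\setminus\{k\}$.

Consider the term of $u_{k}y_{ik}$ given by $\pi$, and let $l=\pi(i)$. The same product is the term of $u_{l}y_{il}$ given by the bijection that sends $i$ to $k$ and agrees with $\pi$ elsewhere. Therefore, $u_{k}\bm{y}_{k}\leq\bigoplus_{l\ne k}u_{l}\bm{y}_{l}$.

It follows that the vector $\bm{x}=u_{1}\bm{y}_{1}\oplus\cdots\oplus u_{n+1}\bm{y}_{n+1}$ is unchanged when any one summand is omitted. Hence $\bm{x}\in V_{k}$ for $k\leq n+1$. The remaining cones contain all the summands, and so contain $\bm{x}$ as well.
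\end{proof}

\begin{theorem}
\label{T-LG}
Let $\bm{C},\bm{D}\in\X^{m\times n}$. The system $\bm{C}\bm{x}\leq\bm{D}\bm{x}$ has a regular solution if and only if, for any primes $Q_{1},\ldots,Q_{n}$, there is a regular $\bm{x}\in\X^{n}$ such that $\bm{C}\bm{x}\leq_{Q_{i}}\bm{D}\bm{x}$ for all $i=1,\ldots,n$.
\end{theorem}
\begin{proof}
Necessity is clear. For a regular $\bm{x}$, let $U(\bm{x})$ be the open set of primes $P$ with $\bm{C}\bm{x}\leq_{P}\bm{D}\bm{x}$. By assumption, the sets $U(\bm{x})^{n}$ cover the compact space $\mathcal{P}^{n}$. Choose $\bm{x}_{1},\ldots,\bm{x}_{p}$ that give a finite subcover.

Partition $\mathcal{P}$ into finitely many classes, putting two primes in the same class if they belong to the same sets among $U(\bm{x}_{1}),\ldots,U(\bm{x}_{p})$. For a class $E$, the regular vectors $\bm{x}$ with $E\subseteq U(\bm{x})$ form a cone $V_{E}$.

Take at most $n$ classes, and one prime from each. Some $U(\bm{x}_{k})$ contains these primes, and hence contains their classes. Thus any $n$ or fewer of the cones have a common vector. By Lemma~\ref{L-Helly}, some $\bm{x}$ lies in all of them. Then $U(\bm{x})=\mathcal{P}$, and $\bm{x}$ is a solution by Lemma~\ref{L-primes}(1).
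\end{proof}

The number $n$ cannot be lowered, even for problem \eqref{P-1}.

\begin{example}
For $n\geq2$, let $T\subset\mathbb{R}^{n}$ be the union of the segments that join the origin to the $n$ unit vectors. In $C(T)$, put $b_{ii}=-t_{i}$, and $b_{ij}=-1$ for $i\ne j$. The spectral radius is the function $0=\one$, so that \eqref{I-main} describes the solutions of \eqref{P-1} for this matrix.

Since $\min(t_{i},t_{j})=0$ for $i\ne j$, a prime contains all the functions $t_{i}$ except at most one. Any $n-1$ primes thus contain a common $t_{i}$. Lemma~\ref{L-ext}, applied to the loop at $i$, gives a regular vector that solves \eqref{I-main} modulo all these primes.

However, \eqref{I-main} has no regular solution. Given a continuous $\bm{x}$, choose $i$ with $x_{i}(0)$ largest. Then row $i$ fails at the nonzero points of the $i$th segment that are close to the origin.
\qed
\end{example}

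\subsection{Derivation of solvability criterion}

Fix $\bm{B}\in\X^{n\times n}$, a prime $P$ and a nonempty set $J\subseteq N$. A cycle is \emph{$P$-critical} if its weight lies in $P$. The \emph{$P$-classes} of $J$ are the components of the union of all $P$-critical cycles with nodes in $J$.

We define the \emph{blocked} pairs $(P,J)$ as those that can be derived by finitely many applications of the following rule.
\begin{quote}
The pair $(P,J)$ is blocked if every cycle in $J$ has weight $\leq_{P}\one$, and for each $P$-class $K$ of $J$ there is a prime $Q\subseteq P$ such that $(Q,K)$ is blocked.
\end{quote}
A derivation is a finite tree. At a leaf $(P,J)$, there are no classes, which means that all cycles in $J$ have weight $<_{P}\one$. The node sets at different leaves are disjoint, and so there are at most $n$ leaves.

We call the matrix $\bm{B}$ \emph{blocked} if $(P,N)$ is blocked for some prime $P\ne G$.

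\begin{theorem}
\label{T-crit}
Let $\bm{B}$ be an irreducible matrix. Then inequality \eqref{I-main} has a regular solution if and only if $\bm{B}$ is not blocked.
\end{theorem}
\begin{proof}
\emph{Necessity.} Let $\mathcal{P}_{P}$ denote the set of primes contained in $P$. We show by induction on the derivation that, if $(P,J)$ is blocked, then no nonzero $\mathcal{P}_{P}$-solution has support in $J$.

Suppose that $\bm{x}$ is such a vector. On its support, draw an arc $i\to j$ whenever $x_{i}\leq_{P}b_{ij}x_{j}$. Every node has an outgoing arc. Every cycle of this graph has weight $\geq_{P}\one$, and hence is $P$-critical. Therefore, a final component $L$ of this graph lies in some $P$-class $K$ of $J$.

Take $i\in L$ and a prime $Q\subseteq P$. We have $x_{i}\leq_{Q}b_{ij}x_{j}$ for some $j$. The same inequality holds modulo $P$, and so $j\in L$. Consequently, $\bm{x}$ remains a $\mathcal{P}_{P}$-solution when its entries outside $L$ are replaced by $\zero$. The new vector has support in $K$. This contradicts the induction hypothesis for the pair $(Q,K)$ used in the derivation.

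\emph{Sufficiency.} Call $(P,J)$ \emph{free} if no pair $(Q,J)$ with $Q\subseteq P$ is blocked. We claim that, if $(P,J)$ is free and $\mathcal{Q}\subseteq\mathcal{P}_{P}$ is finite and nonempty, then there is a nonzero $\mathcal{Q}$-solution with support in $J$.

The claim implies the theorem. Indeed, the only $G$-class of $N$ is $N$ itself, so a shortest derivation of $(G,N)$ would use a blocked pair $(P,N)$ with $P\ne G$. Thus $(G,N)$ is free if $\bm{B}$ is not blocked. By the claim and Lemma~\ref{L-ext}(2), any $n$ primes admit a common regular solution, and Theorem~\ref{T-LG} applies.

We prove the claim by induction on the size of $\mathcal{Q}$. A member of $\mathcal{Q}$ that contains another member can be deleted, so we assume that the members are pairwise incomparable. We also replace $P$ by their product. This is a prime by Lemma~\ref{L-primes}(2), and the pair stays free.

If a cycle in $J$ has weight $>_{P}\one$, then its weight is $>_{Q}\one$ for all $Q\in\mathcal{Q}$, and Lemma~\ref{L-ext}(1) gives the required vector. Otherwise, since $(P,J)$ is not blocked, there is a $P$-class $K$ of $J$ such that $(P,K)$ is free. If $\mathcal{Q}=\{P\}$, we apply Lemma~\ref{L-ext}(1) to a $P$-critical cycle in $K$.

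It remains to consider the case when $\mathcal{Q}$ has at least two members, all of which then differ from $P$. Write $Q\sim Q'$ if $QQ'\ne P$. This is an equivalence relation on $\mathcal{Q}$, because $QQ'$ and $Q'Q''$ are comparable by Lemma~\ref{L-primes}(2), and the larger of them contains $QQ''$. For a fixed $Q$, the ideals $QQ'$ with $Q'\in\mathcal{Q}$ form a chain whose largest member is $P$. Hence there are at least two equivalence classes. By induction, for each equivalence class $\mathcal{R}$ there is a nonzero $\mathcal{R}$-solution with support in $K$.

We now modify these solutions so that they agree modulo $P$. All cycles in $K$ have weight $\leq_{P}\one$. A column of the Kleene star of the submatrix on $K$ therefore gives a vector $\bm{z}$ with support $K$ such that
\begin{equation*}
b_{ij}z_{j}\leq_{P}z_{i},
\qquad i,j\in K.
\end{equation*}
Multiplication along a cycle shows that $b_{ij}z_{j}=_{P}z_{i}$ on every arc of a $P$-critical cycle in $K$.

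Let $\bm{x}$ be the $\mathcal{R}$-solution found above, scaled so that $\bigoplus_{i\in K}z_{i}^{-1}x_{i}=\one$. Then $\bm{x}\leq\bm{z}$, and the set $L=\{i\in K:x_{i}=_{P}z_{i}\}$ is nonempty. If $i\in L$, $Q\in\mathcal{R}$ and $x_{i}\leq_{Q}b_{ij}x_{j}$, then $j\in K$ and
\begin{equation*}
z_{i}=_{P}x_{i}\leq_{P}b_{ij}x_{j}\leq_{P}b_{ij}z_{j}\leq_{P}z_{i},
\end{equation*}
which gives $j\in L$. Hence $\bm{x}$ remains an $\mathcal{R}$-solution when its entries outside $L$ are replaced by $\zero$. We extend this vector to $K$ by Lemma~\ref{L-ext}(2), using only arcs of $P$-critical cycles in $K$. The result is an $\mathcal{R}$-solution $\bm{x}_{\mathcal{R}}$ with support $K$ such that $\bm{x}_{\mathcal{R}}=_{P}\bm{z}$.

Finally, assign to each $Q\in\mathcal{Q}$ the vector $\bm{x}_{\mathcal{R}}$ of its equivalence class. The vectors assigned to $Q$ and $Q'$ are equal if $Q\sim Q'$, and agree modulo $QQ'=P$ otherwise. By the Chinese remainder theorem, there is a vector with support $K$ that agrees, modulo each $Q\in\mathcal{Q}$, with the vector assigned to $Q$. It is a $\mathcal{Q}$-solution.
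\end{proof}

Combining the theorem with Lemma~\ref{L-red} settles both problems.

\begin{corollary}
\label{C-crit}
Problem \eqref{P-1} has a solution if and only if none of the matrices $\nu\bm{A}_{11},\ldots,\nu\bm{A}_{rr}$ is blocked. The same holds for problem \eqref{P-2} with $\mu$ in place of $\nu$. An irreducible matrix $\bm{A}$ has an eigenvector if and only if $\lambda^{-1}\bm{A}$ is not blocked.
\end{corollary}

The obstruction disappears if a small loss is allowed. Suppose that $\delta\geq\one$ lies in no prime other than $G$, as is the case for any positive constant in $C(T)$. For every prime $P\ne G$, the matrix $\delta\nu\bm{A}_{ii}$ has a cycle of weight $>_{P}\one$, and so it is not blocked. Hence $(\bm{A}\bm{x})^{-}\bm{x}\leq\delta\nu$ for some regular $\bm{x}$.

\section{Semifields in which the problems are always solvable}
\label{S-SF}

Following the terminology of lattice-ordered groups \cite{BKW}, we call $\X$ \emph{projectable} if $G=a^{\perp}a^{\perp\perp}$ for all $a\geq\one$, and \emph{semi-projectable} if $G=a^{\perp}b^{\perp}$ whenever $a\wedge b=\one$. A linearly ordered semifield is projectable. A projectable semifield is semi-projectable, since $a\wedge b=\one$ implies $a^{\perp\perp}\subseteq b^{\perp}$. To verify either property, it suffices to factor the elements $h\geq\one$, as they generate $G$.

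\subsection{Existence of solutions and eigenvectors}

\begin{theorem}
\label{T-semi}
The following statements are equivalent:
\begin{enumerate}[(a)]
\item $\X$ is semi-projectable;
\item problem \eqref{P-1} has a solution for every row-regular matrix;
\item problem \eqref{P-2} has a solution for every row-regular matrix;
\item every irreducible matrix has an eigenvector.
\end{enumerate}
In each of (b)--(d), it is enough to consider matrices of order two.
\end{theorem}
\begin{proof}
Assume (a). We first check that $PQ=G$ for incomparable primes $P$ and $Q$. Choose $p\in P\setminus Q$ and $q\in Q\setminus P$ with $p,q\geq\one$, and put $a=p(p\wedge q)^{-1}$ and $b=q(p\wedge q)^{-1}$. Then $a\wedge b=\one$. Since $p\wedge q\in P\cap Q$, we have $a\notin Q$ and $b\notin P$. By Lemma~\ref{L-primes}(3), $G=a^{\perp}b^{\perp}\subseteq PQ$.

The solutions of either problem are the regular solutions of a two-sided system. By Theorem~\ref{T-K}, this system has a regular solution modulo each prime. Given $n$ primes, we keep the distinct minimal ones among them. Their pairwise products equal $G$, so the Chinese remainder theorem merges their solutions into one. Theorem~\ref{T-LG} now yields (b) and (c), and (d) follows from Lemma~\ref{L-red}.

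For the converse, take $a,b,h\geq\one$ with $a\wedge b=\one$, and consider the matrix
\begin{equation}
\bm{M}=\begin{pmatrix}b^{-1}&h^{-1}\\\one&a^{-1}\end{pmatrix}.
\label{E-M}
\end{equation}
Here $\lambda=a^{-1}\oplus b^{-1}\oplus h^{-1/2}=\one$, and so $\nu=\mu=\one$. By Lemma~\ref{L-red}, each of (b)--(d) provides a vector $\bm{x}=(\one,y)^{T}$ with $\bm{M}\bm{x}=\bm{x}$. This equation reads $b^{-1}\oplus h^{-1}y=\one$ and $\one\oplus a^{-1}y=y$, or equivalently
\begin{equation}
b\wedge hy^{-1}=\one,
\qquad
a\wedge y=\one.
\label{E-y}
\end{equation}
Thus $h=y(hy^{-1})\in a^{\perp}b^{\perp}$, which proves (a).
\end{proof}

The eigenproblem of order two is a quadratic equation in $y$, and the last step is close in spirit to the use of quadratic equations in \cite{Rump}.

The standing assumption on roots is itself necessary for (d), since an eigenvalue of a single cycle of length $p$ and weight $a$ is a $p$th root of $a$. The theorem therefore describes all idempotent semifields with property (d).

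For semifields, it contains the existence theorem of Dudnikov and Samborskii for irreducible matrices. Indeed, for $a,h\geq\one$, stabilization gives an $m$ with $h\wedge a^{m}=h\wedge a^{m+1}$. This element $w$ lies in $a^{\perp\perp}$, and $hw^{-1}\wedge a=w^{-1}(h\wedge a^{m+1})=\one$. Thus stabilization implies projectability.

\subsection{Closed-form representation of complete solution}

\begin{theorem}
\label{T-closed}
The following statements hold.
\begin{enumerate}
\item Problem \eqref{P-1} has a closed-form solution for every irreducible matrix if and only if $\X$ is linearly ordered.
\item Problem \eqref{P-2} has a closed-form solution for every row-regular matrix if and only if $\X$ is linearly ordered.
\item Problem \eqref{P-2} has a closed-form solution for every irreducible matrix if and only if $\X$ is projectable.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume $G\ne\{\one\}$. We begin with an observation on problems of order two. Suppose that such a problem has a closed-form solution with a matrix $\bm{S}=(s_{ik})$, taken without zero columns. Let $Y$ be the set of ratios $x_{2}x_{1}^{-1}$ of its solutions. If some $s_{1k}=\zero$, then increasing $v_{k}$ shows that every element of $G$ lies below an element of $Y$. Otherwise, $Y$ has the greatest element $\bigoplus_{k}s_{2k}s_{1k}^{-1}$, attained at $v_{k}=s_{1k}^{-1}$.

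In statements 1 and 2, sufficiency is Theorem~\ref{T-K}. If the order is not linear, take $g$ incomparable with $\one$, and put $a=g\oplus\one$ and $b=g^{-1}\oplus\one$. Then $a,b>\one$ and $a\wedge b=\one$. Consider problems \eqref{P-1} and \eqref{P-2} with the respective matrices
\begin{equation*}
\begin{pmatrix}\one&\one\\\one&a^{-1}\end{pmatrix},
\qquad
\begin{pmatrix}\one&\zero\\\one&a^{-1}\end{pmatrix}.
\end{equation*}
Both have $\nu=\mu=\one$. The sets of ratios are $Y=\{y\in G:a\wedge y\leq\one\}$ and $Y=\{y\in G:a\wedge y=\one\}$. Neither contains an element $y\geq a$. Modulo any prime, $a$ or $b$ equals $\one$, which shows that $y\in Y$ implies $yb\in Y$. Hence neither set has a greatest element. By the observation, there is no closed-form solution.

To prove necessity in statement~3, take $a,h\geq\one$ and the matrix \eqref{E-M} with $b=\one$. By \eqref{E-y}, we have $Y=\{y\in a^{\perp}:\one\leq y\leq h\}$. This set is bounded above, so by the observation it has a greatest element $y_{0}$. If $\one\leq w\in a^{\perp}$, then $y_{0}(w\wedge hy_{0}^{-1})\in Y$, and hence $w\wedge hy_{0}^{-1}=\one$. Therefore, $hy_{0}^{-1}\in a^{\perp\perp}$ and $h\in a^{\perp}a^{\perp\perp}$.

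Conversely, let $\X$ be projectable and $\bm{A}$ irreducible. By Theorem~\ref{T-semi}, problem \eqref{P-2} has a solution $\bm{z}$. For each matrix \eqref{E-Bk}, put $\tau_{k}=\one\oplus\Tr(\bm{B}_{k})$. As $\bm{B}_{k}\geq\mu^{-1}\bm{A}$, the matrix $\bm{B}_{k}^{\ast}$ has no zero entries. By projectability and the Chinese remainder theorem, there is a matrix $\bm{S}_{k}$ that equals $\bm{B}_{k}^{\ast}$ modulo $\tau_{k}^{\perp\perp}$, and equals $(\bm{z},\ldots,\bm{z})$ modulo $\tau_{k}^{\perp}$. For a minimal prime $P$, Lemma~\ref{L-primes}(3) gives
\begin{equation*}
\bm{S}_{k}=_{P}
\begin{cases}
\bm{B}_{k}^{\ast},&\text{if $\Tr(\bm{B}_{k})\leq_{P}\one$};
\\
(\bm{z},\ldots,\bm{z}),&\text{otherwise}.
\end{cases}
\end{equation*}

Let $\bm{S}$ consist of the columns of all $\bm{S}_{k}$. By Theorem~\ref{T-K}, a vector $\bm{S}\bm{v}$ with regular $\bm{v}$ is a sum of solutions modulo each minimal prime. It therefore satisfies $\bm{A}\bm{x}\leq\mu\bm{x}$ and $\bm{x}\leq\mu\bm{A}\bm{x}$, and is a solution.

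Now let $\bm{x}$ be any solution. Put $\bm{v}=(\bm{x}^{-}\bm{S})^{-}$, so that $\bm{S}\bm{v}\leq\bm{x}$. For a minimal prime $P$, Theorem~\ref{T-K} gives $\bm{x}=_{P}\bm{S}_{k}\bm{u}$ for some $k$ and $\bm{u}$. Then $\bm{u}\leq_{P}(\bm{x}^{-}\bm{S}_{k})^{-}$, and hence $\bm{x}\leq_{P}\bm{S}\bm{v}$. By Lemma~\ref{L-primes}(1), $\bm{x}=\bm{S}\bm{v}$.
\end{proof}

\begin{example}
The classes in these theorems are distinct. All real sequences, under pointwise $\max$ and $+$, give a projectable semifield that has neither linear order nor stabilization.

In $C(T)$, it is enough to factor the constant function $1$. This shows that $C(T)$ is semi-projectable if and only if disjoint cozero sets are completely separated, that is, $T$ is an $F$-space. It is projectable if and only if cozero sets have open closures, that is, $T$ is basically disconnected. The space $\beta\mathbb{N}\setminus\mathbb{N}$ has the first property but not the second \cite{GJ}. Thus, over bounded sequences modulo null sequences, every irreducible matrix has an eigenvector, but problem \eqref{P-2} need not have a closed-form solution.
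\qed
\end{example}

\section{Optimization problems with parameters}
\label{S-PP}

In this section, scalars are written in ordinary notation. Let $T\subset\mathbb{R}^{d}$ be a nonempty convex polytope. Let $\bm{A}(t)$ be an irreducible max-plus matrix, each entry of which is an affine function of $t\in T$ or is identically $-\infty$. The spectral radius $\lambda(t)$ is the largest mean weight of a cycle. The cycles that attain it are \emph{critical} at $t$, and their union is the \emph{critical graph} $H(t)$. Every cycle of $H(t)$ is critical at $t$ \cite{ButkovicBook}.

\subsection{Elimination procedure for critical graphs}

Let $\mathcal{H}$ be the finite set of graphs $H(t)$, $t\in T$. We list the components of each graph in $\mathcal{H}$ separately, and apply the following step as long as possible.
\begin{quote}
Cross out a component $K$ of $H\in\mathcal{H}$ if there is a proper subgraph $H'\in\mathcal{H}$ of $H$ that has no remaining component inside $K$.
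\end{quote}
A step that becomes available stays available, so the outcome does not depend on the order of the steps. The procedure is a finite analogue of the Glaeser refinement that Fefferman and Koll\'ar \cite{FK} use for continuous solutions of conventional linear equations.

\begin{theorem}
\label{T-par}
The following statements are equivalent:
\begin{enumerate}[(a)]
\item some continuous map $\bm{x}:T\to\mathbb{R}^{n}$ solves problem \eqref{P-1} for $\bm{A}(t)$ at every $t$;
\item some continuous piecewise affine map $\bm{x}:T\to\mathbb{R}^{n}$ gives an eigenvector of $\bm{A}(t)$ at every $t$;
\item every graph in $\mathcal{H}$ retains a component.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, (b) implies (a). Define $\bm{B}$ by $b_{ij}(t)=a_{ij}(t)-\lambda(t)$.

Assume (a). Call a nonempty set $L\subseteq N$ \emph{self-supporting at $t$} if, for all $s\in T$ near $t$ and each $i\in L$, there is a $j\in L$ with
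\begin{equation}
x_{i}(s)\leq b_{ij}(s)+x_{j}(s).
\label{I-s}
\end{equation}
Such a set contains a subset that is self-supporting at $t$ and lies in one component of $H(t)$. To see this, draw on $L$ the arcs $i\to j$ for which \eqref{I-s} holds at $s=t$, and take a final component $L'$. Every node has an outgoing arc and all cycles are critical at $t$, so $L'$ lies in a component of $H(t)$. For $i\in L'$ and $j\in L\setminus L'$, inequality \eqref{I-s} fails at $t$, and hence near $t$. Thus $L'$ is self-supporting at $t$.

We show, by induction on the steps of the procedure, that a crossed-out component $K$ of $H(t)$ contains no set $L$ that is self-supporting at $t$. Let $H'=H(s)$ be the subgraph used to cross out $K$, and put $t'=(1-\varepsilon)t+\varepsilon s$ with $0<\varepsilon<1$. Cycle means are affine, and every cycle critical at $s$ is critical at $t$. Therefore, $H(t')=H'$. For small $\varepsilon$, the set $L$ would be self-supporting at $t'$. A subset of $L$, self-supporting at $t'$, would then lie in a component of $H'$. This component is inside $K$, and so was crossed out earlier, which is a contradiction. Since $N$ is self-supporting at every point, (c) follows.

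Assume (c). We apply Corollary~\ref{C-crit} in the semifield of continuous piecewise affine functions on $T$ with finitely many pieces. Let $w_{c}\leq0$ be the weight of a cycle $c$ in $\bm{B}$. For a prime $P\ne G$, let $H_{P}$ be the union of the $P$-critical cycles.

We first verify that $H_{P}\in\mathcal{H}$. Since $\max_{c}w_{c}=0$, there is at least one $P$-critical cycle. Let $f\in P$ be the sum of $-w_{c}$ over all such cycles. The function $f$ is convex and nonnegative, so its zero set $Z$ is convex.

If $g\in G$ vanishes on $Z$, then $|g|\leq mf$ for some integer $m$, and hence $g\in P$. Indeed, it suffices to compare $|g|$ and $f$ at the vertices of a triangulation of $T$ on whose simplices both are affine. It follows that $Z$ is nonempty, since $P\ne G$, and that $w_{c}$ vanishes on $Z$ only if $c$ is $P$-critical. On $Z$, the function $\lambda$ equals the mean of a fixed cycle, and so every $w_{c}$ is affine there. A nonpositive affine function that vanishes at a point $t$ in the relative interior of $Z$ vanishes on $Z$. Hence $H_{P}=H(t)$ for such a point.

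Next, we show by induction on derivations that, if $(P,J)$ is blocked and $P\ne G$, then every component $K$ of $H_{P}$ inside $J$ is crossed out. Such a $K$ is a $P$-class of $J$, so the derivation uses a pair $(Q,K)$ with $Q\subseteq P$. By induction, all components of $H_{Q}$ inside $K$ are crossed out. If $H_{Q}=H_{P}$, we are done. Otherwise, $H_{Q}$ is a proper subgraph of $H_{P}$, and the procedure crosses out $K$.

Taking $J=N$, we conclude from (c) that $\bm{B}$ is not blocked. Corollary~\ref{C-crit} gives (b).
\end{proof}

The next example shows that the procedure has to be iterated, and that it is not enough to examine segments in the parameter space.

\begin{example}
On $T=[-1,1]^{2}$, with $\zero=-\infty$, consider
\begin{equation*}
\bm{A}(t)=
\begin{pmatrix}
t_{1}&t_{2}&-1&\zero\\
t_{2}&-t_{1}&\zero&\zero\\
-1&\zero&t_{1}&-t_{1}\\
\zero&\zero&-t_{1}&\zero
\end{pmatrix},
\qquad
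\lambda(t)=\max(t_{1},-t_{1},t_{2}).
\end{equation*}
The three terms of $\lambda$ correspond to three graphs. The graph $H_{1}$ consists of the loops at $1$ and $3$, the graph $H_{2}$ of the loop at $2$ and the cycle $3\to4\to3$, and $H_{3}$ is the cycle $1\to2\to1$. The set $\mathcal{H}$ consists of these graphs and their unions.

Nothing is crossed out in $H_{1}$, $H_{2}$ and $H_{3}$. In $H_{1}\cup H_{3}$ and $H_{2}\cup H_{3}$, only the component $\{1,2\}$ remains. In $H_{1}\cup H_{2}$, only $\{3,4\}$ remains. In $H(0)=H_{1}\cup H_{2}\cup H_{3}$, the component $\{3,4\}$ is crossed out because of $H_{3}$. The component $\{1,2\}$ is crossed out in a second round, because of $H_{1}\cup H_{2}$. Hence there is no continuous solution on $T$.

However, there is one on every segment in $T$. A segment that misses the origin involves only the first six graphs, each of which retains a component. A segment through the origin involves $H(0)$ and at most two other graphs, neither of which contains the other. Each of them has a component inside $\{1,2\}$, and so $H(0)$ retains $\{1,2\}$.
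\qed
\end{example}

\subsection{Computational complexity}

\begin{theorem}
\label{T-coNP}
Suppose that the entries of $\bm{A}(t)$ and the inequalities defining $T$ have rational coefficients, with $n$ and $d$ part of the input. Then deciding whether problem \eqref{P-1} has a continuous solution is coNP-complete, even for $T=[0,1]^{d}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{T-par}, a negative answer is certified by a graph in $\mathcal{H}$ and, for each of its components, the subgraph used to cross it out. The certificate continues recursively with the components of that subgraph that lie inside the given component. The recursion has depth at most $n^{2}$, since each step loses an arc. The components on each level are disjoint. Thus the certificate contains $O(n^{3})$ graphs.

Each graph $H$ can be specified by a rational point of polynomial size. Indeed, the set $\{t\in T:H(t)=H\}$ is defined by linear equations and inequalities, each of polynomial size. The vertices of its closure therefore have polynomial size \cite[Theorem~10.2]{Schrijver}. The barycentre of a maximal affinely independent set of vertices lies in the relative interior, and hence in the set itself. Critical graphs at rational points are computable in polynomial time \cite{ButkovicBook}. So the problem is in coNP.

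For hardness, we use the NP-complete problem of deciding whether an undirected graph has a cut with at least $k\geq1$ edges \cite{GJS}. Let the graph have vertices $1,\ldots,d$ and edges numbered $1,\ldots,m$. The convex function $\varphi(t)=\sum|t_{u}-t_{v}|$, with the sum taken over all edges $\{u,v\}$, attains its maximum over $[0,1]^{d}$ at a vertex of the cube. This maximum is the largest size of a cut.

For the $e$th edge $\{u,v\}$, take nodes $p_{e}$, $q_{e}^{+}$ and $q_{e}^{-}$, with arcs $p_{e}\to q_{e}^{\pm}$ of weight $\pm(t_{u}-t_{v})$ and arcs $q_{e}^{\pm}\to p_{e+1}$ of weight $0$, where $p_{m+1}=p_{1}$. The largest cycle mean in this ring is $\varphi(t)/(2m)$. Add a node $o$ with a loop of weight $(k-1/2)/(2m)$, and arcs $o\to p_{1}$ and $p_{1}\to o$ of weight $0$. The resulting matrix is irreducible, and the cycle $o\to p_{1}\to o$ is never critical.

If every cut has fewer than $k$ edges, then $H(t)$ is the loop for all $t$, and a continuous solution exists. Otherwise, take $t^{\ast}$ with $\varphi(t^{\ast})\geq k$. The graph $H(0)$ is the loop, and $H(t^{\ast})$ lies in the ring. The cycle means in the ring are linear in $t$, so at one point between $0$ and $t^{\ast}$ the critical graph is the disjoint union of $H(0)$ and $H(t^{\ast})$. All its components are crossed out, and no continuous solution exists.
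\end{proof}

If $\lambda(t)\leq0$ on $T$, then $\mu=\nu$. By Lemma~\ref{L-red}(2), applied in $C(T)$, condition (c) of Theorem~\ref{T-par} then also decides whether problem \eqref{P-2} has a continuous solution.

\section{Conclusions}
\label{S-C}

We have determined the role of linear order in the component and composite problems. The optimal values, understood as infima, do not depend on it. For a given matrix, they are attained unless there is a finite obstruction, and they are attained for all matrices exactly in semi-projectable semifields. These are also the semifields with roots in which the tropical Perron--Frobenius theorem holds. Complete closed-form solutions for all matrices require linear order, whereas projectability is the exact condition for the composite problem with irreducible matrices. For affine families of max-plus matrices, the obstruction is detected by an elimination procedure on critical graphs.

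Theorem~\ref{T-LG} applies to every two-sided system, and it would be of interest to describe the obstructions for such systems as explicitly as in Theorem~\ref{T-crit}. Another open question is the complexity of deciding the existence of a continuous solution when the number of parameters is fixed.

\end{document}
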